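# Limits to Approximate Clustering of Fingerprint Vectors with Missing Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider three objectives for clustering $n$ fingerprint vectors with at most $p$ missing values each: few clusters (CMV($p$)), many compatible pairs inside clusters (IECMV($p$)), and few compatible pairs between clusters (OECMV($p$)). For $p=O(\log n)$, the greedy algorithm approximates them in polynomial time with ratios $1+\ln n$, 2 and 2.

We show that for $p=(\log n)^{1+\varepsilon}$ neither CMV($p$) nor IECMV($p$) has a polynomial-time $n^{1-\varepsilon}$-approximation, unless 3-SAT formulas of size $v$ can be decided in randomized time $2^{O(v^\theta)}$ for some $\theta<1$.

We also answer, unconditionally, a question of Figueroa et al. on how the three objectives are related. Let $k$ be the optimum of CMV($p$). With $k+d$ clusters one can always retain a fraction $\varphi(d/k)$ of the optimum of IECMV($p$), where $\varphi$ is explicit and is best possible over unrestricted $p$. For OECMV($p$), $2k$ clusters always allow ratio $1+1/e$, whereas $2k-3$ clusters allow no constant ratio, even for $p=2$. An exact optimum of either pair objective has at most $k(1+\frac12\ln n)$ clusters, and the constant $\frac12$ is tight for $p=O(\log n)$.

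*Keywords:* Fingerprint clustering, hardness of approximation, simultaneous approximation, clique partition

## 1 Introduction

Oligonucleotide fingerprinting describes each DNA clone by a vector of hybridization results, some of which are unknown. The problem CMV($p$) asks for the fewest clusters of mutually compatible vectors (Figueroa, Borneman & Jiang 2004). Figueroa, Goldstein, Jiang, Kurowski, Lingas & Persson (2005) showed that repeatedly removing a largest cluster approximates it within $1+\ln n$ in time $O(nl2^p)$, where $l$ is the length of the vectors. They introduced IECMV($p$) and OECMV($p$), gave approximation algorithms for $p=O(\log n)$, and asked whether there is a non-trivial approximation relationship between the three problems.

Bonizzoni, Della Vedova & Dondi (2005) proved all three problems APX-hard for $p=2$. They also showed that the greedy algorithm has ratio 2 for both pair objectives. For unrestricted $p$, CMV and IECMV inherit the strong hardness of graph colouring (Zuckerman 2007) and of maximum edge clique partition (Dessmark, Jansson, Lingas, Lundell & Persson 2007). These graph problems translate into vectors with polynomially many missing values.

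In this paper, we establish two kinds of limits on the known guarantees.

The first concerns the range of $p$. We show that once $p$ reaches $(\log n)^{1+\varepsilon}$, the ratios for CMV($p$) and IECMV($p$) jump to $n^{1-\varepsilon}$. We assume the randomized *weak exponential time hypothesis*: for no $\theta<1$ can 3-SAT formulas of size $v$ be decided with bounded error in time $2^{O(v^\theta)}$. The original exponential time hypothesis is reported to have been refuted (Brunner et al. 2026), and we do not use it.

The closest earlier results are the subexponential lower bounds for independent set (Chalermsook, Laekhanukit & Nanongkai 2013) and for colouring (Laekhanukit 2014). The IECMV half of our theorem can be obtained by their methods. For CMV, the usual amplification by graph products gives each of about $\log n$ tests its own proof, and this leads to $p\approx(\log n)^2$. Our contribution is a local randomization that lets all tests share one proof.

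The second kind of limit holds regardless of running time. We determine the exact worst-case trade-off between the number of clusters and the number of pairs inside them. For OECMV($p$), we show that a constant ratio first becomes possible at twice the minimum number of clusters. In particular, one clustering always has ratios 2, 1.054 and 1.368 for the three problems together. The idea of following one optimal solution and then switching to another comes from bicriteria scheduling (Stein & Wein 1997, Aslam, Rasala, Stein & Young 1999). We know of no earlier trade-off of this kind for the present problems.

Section 2 fixes the notation. Section 3 proves the hardness result. Section 4 relates CMV($p$) to IECMV($p$), and Section 5 relates it to OECMV($p$).

## 2 Definitions

A *fingerprint vector* is a string in $\{0,1,N\}^l$. It is *resolved* by every binary string obtained by replacing its symbols $N$. Two vectors are *compatible* if no position holds 0 in one and 1 in the other. An instance is a set $F$ of $n$ distinct vectors, each with at most $p$ symbols $N$. A *cluster* is a set of pairwise compatible vectors, or equivalently a set of vectors resolved by a common string. A *clustering* is a partition of $F$ into clusters.

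**Definition 1** For a clustering $\mathcal C$, let $\mathrm{in}(\mathcal C)$ count the pairs lying in a common cluster, and let $\mathrm{out}(\mathcal C)$ count the compatible pairs lying in different clusters. *CMV($p$)* minimizes $|\mathcal C|$, *IECMV($p$)* maximizes $\mathrm{in}(\mathcal C)$, and *OECMV($p$)* minimizes $\mathrm{out}(\mathcal C)$. The optima are denoted by $k(F)$, $\mathrm{IN}(F)$ and $\mathrm{OUT}(F)$.

The sum $\mathrm{in}(\mathcal C)+\mathrm{out}(\mathcal C)$ does not depend on $\mathcal C$, and $2\,\mathrm{in}(\mathcal C)=\sum_{C\in\mathcal C}|C|^2-n$.

A graph of maximum degree $\Delta$, with its vertices replaced by cliques of any sizes, is the compatibility graph of an instance with $p\le\Delta+1$. To see this, reserve one position per vertex. A copy of vertex $x$ has 1 at $x$, $N$ at the neighbours of $x$, and 0 at the other vertices. To make the copies distinct, give each one a *private position*, at which it has $N$ and all other vectors have 0.

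## 3 The hardness of CMV($p$) beyond logarithmic $p$

A *label cover* instance is a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for every edge. An edge $e=(u,w)$ is satisfied if $\pi_e$ sends the label of its left end $u$ to the label of its right end $w$.

We use the following theorem of Moshkovitz & Raz (2010). For every $\delta>0$ there are an alphabet $\Sigma$ and a polynomial-time reduction from 3-SAT formulas of size $v$ to label cover instances with at most $v^{1+o(1)}$ edges. If the formula is satisfiable, some labelling satisfies all edges. Otherwise no labelling satisfies more than a fraction $\delta$ of them.

We first bound the degrees by a standard sampling argument.

**Lemma 1** *For every $\delta>0$ there is a randomized polynomial-time reduction which, with probability at least $0.9$, has the same properties and produces at least $v$ edges and maximum degree at most a constant $\Delta$.*

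**Proof:** Apply the theorem with $\delta/4$, and duplicate the edge set until it has $m\ge v$ edges. Replace each vertex $x$ by $\deg(x)$ copies. Draw $cm$ edges independently, each by choosing a random original edge and a random copy of each end. Completeness is preserved.

If the formula is unsatisfiable, a fixed labelling of the $2m$ copies satisfies a drawn edge with probability at most $\delta/4$. By Hoeffding's inequality, the probability that some labelling satisfies more than a fraction $\delta/2$ is at most $|\Sigma|^{2m}e^{-\delta^2cm/8}$. This is below $1/20$ for a large constant $c\geq2$.

An end of a drawn edge has expected degree at most $c+1$. Delete the edges having an end of degree above $\Delta=100(c+1)$, and then the isolated vertices. By Markov's inequality, at least half of the edges survive with probability at least $24/25$. □

Fix an integer $h\ge2$, and put $\eta=1/(2h^2)$ and $\delta=4\eta\,4^{-h^2}$. Take the instance given by Lemma 1.

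**Masks.** We enlarge the labels by *masks* from a finite set $\Omega$. Randomized labels were used for colouring by Feige & Kilian (1998) and Khot (2001). Here every right vertex has its own mask, and a left vertex records the masks of its neighbourhood $\Gamma(u)$:
$$L_w=\Sigma\times\Omega,\qquad L_u=\Sigma\times\Omega^{\Gamma(u)},\qquad \tilde\pi_e(a,\omega)=(\pi_e(a),\omega_w).$$
If enlarged labels satisfy an edge, then so do their first components. Hence the bound $\delta$ still applies.

A *proof* consists of a function $A_w:\{\pm1\}^{L_w}\to\{\pm1\}$ for each right vertex and an odd function $B_u:\{\pm1\}^{L_u}\to\{\pm1\}$ for each left vertex. We store one bit per argument of $A_w$ and one bit per pair $\pm g$ of arguments of $B_u$. Let $l_0$ be the total number of bits. For constant $|\Omega|$ we have $l_0=\Theta(|E|)$.

**Tests.** We use the test of Samorodnitsky & Trevisan (2000). Choose a right vertex $w$, the *centre*, with probability $\deg(w)/|E|$. For $1\le i,j\le h$, choose independently

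- a uniform edge $e_j=(u_j,w)$ at $w$;
- uniform functions $f_i\in\{\pm1\}^{L_w}$ and $g_j\in\{\pm1\}^{L_{u_j}}$;
- a function $\mu_{ij}\in\{\pm1\}^{L_{u_j}}$ whose entries are independently $-1$ with probability $\eta$.

The proof *passes* if for all $i,j$
$$X_{ij}:=A_w(f_i)\,B_{u_j}(g_j)\,B_{u_j}\big(g_j\cdot(f_i\circ\tilde\pi_{e_j})\cdot\mu_{ij}\big)=1.$$
The $2h$ values $A_w(f_i)$ and $B_{u_j}(g_j)$ form the *pattern*. In a passed test, the pattern determines the other $h^2$ answers.

The next lemma follows the analysis of Håstad & Wigderson (2003).

**Lemma 2** *If the formula is unsatisfiable, every proof passes with probability at most $2^{1-h^2}$, whatever $\Omega$ is.*

**Proof:** The probability equals $2^{-h^2}\sum_{S\subseteq[h]^2}\mathbb E\prod_{(i,j)\in S}X_{ij}$. It suffices to bound each expectation with $S\neq\emptyset$ by $2^{-h^2}$. By symmetry let $(1,1)\in S$, and write the product as
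$$A'(f_1)\,B'(g_1)\,B_{u_1}\big(g_1\cdot(f_1\circ\tilde\pi_{e_1})\cdot\mu_{11}\big).$$
Here $A'$ collects all other factors involving $f_1$, and $B'$ collects the rest. Given $w$, the function $A'$ is independent of $e_1,g_1,\mu_{11}$. The function $B'$ does not involve $f_1$ or $\mu_{11}$.

For $\beta\subseteq L_{u_1}$, let $\beta'$ be the set of labels with an odd number of $\tilde\pi_{e_1}$-preimages in $\beta$. Averaging over $f_1,g_1,\mu_{11}$ gives
$$\sum_\beta \hat A'(\beta')\hat B'(\beta)\hat B_{u_1}(\beta)(1-2\eta)^{|\beta|}.$$
Since $B_{u_1}$ is odd, only odd $|\beta|$ contribute, and then $\beta'\ne\emptyset$. By Cauchy–Schwarz, Parseval and $(1-2\eta)^{2|\beta|}\le1/(4\eta|\beta|)$, the square of the full expectation is at most
$$\frac1{4\eta}\,\mathbb E\sum_{|\beta|\text{ odd}}\frac{\hat A'(\beta')^2\hat B_{u_1}(\beta)^2}{|\beta|}.\tag{1}$$

Now label the vertices at random. A left vertex $u$ picks $\beta$ with probability $\hat B_u(\beta)^2$ and takes a random element of it. A right vertex draws its function $A'$, picks $\alpha$ with probability $\hat A'(\alpha)^2$, and takes any element of $\alpha$, if there is one. When $\alpha=\beta'$, the edge is satisfied with probability at least $1/|\beta|$. As $e_1$ is a uniform edge, (1) is at most $\delta/(4\eta)=4^{-h^2}$. □

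A labelling $\lambda$ by $\Sigma$ and a choice $\omega$ of masks for all right vertices give enlarged labels $x_w=(\lambda(w),\omega_w)$ and $x_u=(\lambda(u),\omega|_{\Gamma(u)})$. Their *honest proof* is $A_w(f)=f(x_w)$, $B_u(g)=g(x_u)$. If $\lambda$ satisfies all edges, this proof passes whenever all $\mu_{ij}(x_{u_j})$ equal 1.

Call a test *good* if it has the following two properties.

(a) Its $2h+h^2$ queries address distinct bits.

(b) Fix any $\lambda$, any masks outside the centre $w$, and any pattern. Then for at least a fraction $2^{-2h-2}$ of the masks $\omega_w$, the honest proof shows this pattern and all $\mu_{ij}(x_{u_j})$ equal 1.

**Lemma 3** *If $|\Omega|$ is a sufficiently large constant, a random test is good with probability at least $3/4$.*

**Proof:** Fix the centre and the edges. Consider two queries to the same function. The product of their arguments contains some $g_j$ or $f_i$ exactly once, and this factor supplies at least $|\Omega|$ independent uniform signs. So the arguments agree up to sign with probability at most $2^{1-|\Omega|}$.

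In (b), different values of $\omega_w$ refer to different entries of all the random functions. The corresponding events are therefore independent, and each has probability $2^{-2h}(1-\eta)^{h^2}\ge2^{-2h-1}$. By Hoeffding's inequality, a fixed case of (b) fails with probability at most $\exp(-2^{-4h-3}|\Omega|)$. There are at most $|\Sigma|^{h+1}|\Omega|^{h\Delta}4^h$ relevant cases. Both failure probabilities tend to 0 as $|\Omega|$ grows. □

**The instance.** Fix $0<\theta<1$, let $v$ be large, and put $t=\lfloor v^\theta\rfloor$. A *batch* is a sequence of $t$ good tests whose centres are distinct and pairwise have no common neighbour. We draw its tests one at a time, each conditioned on preserving this property.

An earlier test excludes at most $\Delta^2$ centres, each of probability at most $\Delta/v$. Thus the event we condition on has probability at least $3/4-t\Delta^3/v\ge1/2$.

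Draw $T=l_02^{(h^2-2)t}$ independent batches. For each batch and each choice of $t$ patterns, form a vector that has the resulting answers at the queried bits and $N$ at all other bits of the proof. This is the construction of Feige, Goldwasser, Lovász, Safra & Szegedy (1996). It is well defined because all queries of a batch address distinct bits. To make the vectors distinct, append the number of the batch in binary, with every 1 replaced by $N$. We obtain
$$n=T\,4^{ht}\ge2^{h^2t},\qquad \log n=\Theta(v^\theta),\qquad p\le l\le v^{1+o(1)}.$$

Suppose that $\lambda$ satisfies all edges, and choose all masks independently and uniformly. Fix a vector, and condition on the masks outside the centres of its batch. Each test of the batch now depends only on the mask of its own centre. By (b), the honest proof followed by zeros resolves the vector with probability at least $2^{-(2h+2)t}$. A union bound shows that some $2^{(2h+2)t}\lceil1+\ln n\rceil$ honest proofs resolve all $n$ vectors.

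Suppose instead that the formula is unsatisfiable. By Lemma 2, a fixed proof passes a whole batch with probability at most $2^{(2-h^2)t}$. It thus passes at most $l_0$ batches in expectation, and by the Chernoff bound it passes $6l_0$ or more with probability at most $2^{-6l_0}$. There are only $2^{l_0}$ proofs, so with high probability none passes that many. A cluster has a common resolving string and contains at most one vector per batch. Hence every cluster has fewer than $6l_0$ vectors.

Given $\varepsilon>0$, choose $h$ with $(2h+3)/h^2\le\varepsilon/3$. For large $v$, the two cases give the following bounds.

- If the formula is satisfiable, then $k(F)\le n^{\varepsilon/3}$, and by convexity $\mathrm{IN}(F)\ge n(n^{1-\varepsilon/3}-1)/2$.
- Otherwise $k(F)\ge n^{1-\varepsilon/3}$ and $\mathrm{IN}(F)\le n^{1+\varepsilon/3}/2$.

An $n^{1-\varepsilon}$-approximation for either problem separates the cases. Moreover, $l\le(\log n)^c$ whenever $c\theta>1$. This establishes our first theorem.

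**Theorem 1** *Let $\varepsilon>0$, $c>1$ and $1/c<\theta<1$. Suppose that CMV($p$) or IECMV($p$) can be approximated in polynomial time within $n^{1-\varepsilon}$ on instances with $p\le l\le(\log n)^c$. Then 3-SAT formulas of size $v$ can be decided with bounded error in time $2^{O(v^\theta)}$.*

Under the randomized weak exponential time hypothesis, the range $p=O(\log n)$ therefore cannot be extended to $(\log n)^{1+\varepsilon}$. Taking $c=1/(1-\varepsilon)$ shows that the factor $2^p$ in the greedy running time cannot be lowered to $2^{p^{1-\varepsilon}}$ either, even if the ratio is relaxed to $n^{1-\varepsilon}$.

## 4 The relationship between CMV($p$) and IECMV($p$)

The results of this section and the next need no complexity assumption. Put $c_0=(3-2\sqrt2)e^{2\sqrt2}<3$ and
$$\varphi(b)=\begin{cases}2\sqrt{b(1+b)}-2b,&0\le b\le1/3,\\ (1+b)/2,&1/3\le b\le1/\sqrt2,\\ 1/(1+c_0e^{-4b}),&b\ge1/\sqrt2.\end{cases}$$
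For example, $\varphi(1)>0.949$.

**Theorem 2** *(i) Given a clustering $\mathcal A$ with $k$ clusters, any clustering $\mathcal B$ of the same instance, and an integer $d\ge0$, one can find in polynomial time a clustering $\mathcal C$ with $|\mathcal C|\le k+d$ and $\mathrm{in}(\mathcal C)\ge\varphi(d/k)\,\mathrm{in}(\mathcal B)$.*

*(ii) For all $b,\varepsilon>0$ there is an instance $F$, with $p$ depending on $b$ and $\varepsilon$, in which every clustering with at most $(1+b)k(F)$ clusters has $\mathrm{in}(\mathcal C)\le(\varphi(b)+\varepsilon)\,\mathrm{IN}(F)$.*

**Theorem 3** *Every optimal solution of IECMV($p$) or OECMV($p$) has at most $k(1+\frac12\ln(n/k))$ clusters, where $k=k(F)$. For every $\varepsilon>0$ there are arbitrarily large instances with $p=O(\log n)$ in which every optimal solution has at least $(\frac12-\varepsilon)k\ln n$ clusters.*

Call the clusters of $\mathcal A$ *rows* and those of $\mathcal B$ *columns*. All clusterings that we compute *keep* some columns and group the remaining vectors by rows. If the dropped columns have sizes $z_j$, then Cauchy–Schwarz gives
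$$2\big(\mathrm{in}(\mathcal B)-\mathrm{in}(\mathcal C)\big)\le\sum_j z_j^2-\frac1k\Big(\sum_j z_j\Big)^2.\tag{2}$$

For a non-increasing function $s\ge0$ of bounded support on $[0,\infty)$, write
$$U(x)=\int_x^\infty s,\qquad V(x)=\int_x^\infty s^2,\qquad D(x)=V(x)-U(x)^2.$$
The *profile* of a finite sequence $z_1\ge z_2\ge\cdots\geq0$ is the function equal to $z_j$ on $[(j-1)/k,j/k)$ and to 0 afterwards. For a profile, $kD(t/k)$ is the right side of (2) summed over $j>t$. Also, $D$ is concave on every step, so its minimum over $[0,d/k]$ is attained at a multiple of $1/k$.

We need three lemmas. The first is a weak majorization inequality.

**Lemma 4** *Let $0\le w\le1/2$. Let $r\ge1$ be a non-decreasing step function on $[w,Y]$ with $\int_w^y r\ge y^2-w^2$ for all $y$. Then*
$$\int_w^Y\frac{dy}{r(y)}\le\begin{cases}Y-w,&Y\le1-w,\\ 1-2w+\frac12\ln\frac Y{1-w},&Y\ge1-w.\end{cases}$$

**Proof:** Let $r_0(y)=1$ for $y\le1-w$ and $r_0(y)=2y$ afterwards. The claimed bound is $\int_w^Y1/r_0$. The hypotheses give $\int_w^y(r_0-r)\le0$ for every $y$. We have $1/r-1/r_0\le(r_0-r)/r^2$. Since $1/r^2$ is a non-negative combination of indicators of intervals $[w,y]$, the right side has a non-positive integral. □

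**Lemma 5** *For a profile $s$ and $b>0$, let $D^*=\min_{[0,b]}D$. Then $D^*\le(1-\varphi(b))V(0)$. If $b\ge1$, then also $D^*\le c_0e^{-4b}U(0)^2$.*

**Proof:** Assume $D^*>0$. Then $s(b)>0$, and we scale so that $s(b)=1$. Now $V(b)\le U(b)$, so $D^*\le U(b)(1-U(b))$. Hence $D^*=w(1-w)$ for some $0<w\le1/2$ with $w\le U(b)\le1-w$.

Put $Y=U(0)$. Define $r=1$ on $[w,U(b)]$ and $r(U(x))=s(x)$ for $0\le x<b$. For $y\le U(b)$ we have $\int_w^yr=y-w\ge y^2-w^2$. For $y=U(x)$ we have
$$\int_w^yr=U(b)-w+V(x)-V(b)\ge V(x)-w\ge y^2+D^*-w=y^2-w^2.$$
Thus Lemma 4 applies, and $\int_w^Y1/r=U(b)-w+b\ge b$.

Case $w\le(1-b)/2$. Here $V(0)\ge V(b)+b\ge D^*+w^2+b=w+b$, so
$$D^*/V(0)\le w(1-w)/(w+b).\tag{3}$$

Case $w\ge(1-b)/2$. Lemma 4 gives $Y\ge(1-w)e^{2(b-1+2w)}$. Using $V(0)\ge Y^2+D^*$, we get
$$\frac{D^*}{Y^2}\le L:=\frac w{1-w}e^{4-8w-4b},\qquad \frac{D^*}{V(0)}\le\frac L{1+L}.\tag{4}$$

Both bounds on $D^*/V(0)$ equal $w$ at $w=(1-b)/2$. The bound (3) increases up to $w_1=\sqrt{b(1+b)}-b$, where it equals $1-2w_1$, and then decreases. The function $L$ increases up to $w_0=(2-\sqrt2)/4$, where it equals $c_0e^{-4b}$, and decreases on $[w_0,1/2]$.

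Finally, $w_1\le(1-b)/2$ exactly when $b\le1/3$, and $w_0\ge(1-b)/2$ exactly when $b\ge1/\sqrt2$. In the three ranges defining $\varphi$, the maximum is therefore attained at $w_1$, $(1-b)/2$ and $w_0$ respectively, and it equals $1-\varphi(b)$. For $b\ge1$ only the second case occurs, which gives the last claim. □

Our examples are *grids*. Given $k$ and positive integers $m_1\ge\dots\ge m_J$, put $m_j$ vectors into cell $(i,j)$ of a $k\times J$ array. Add to each row one *anchor*, which belongs to no column. Two vectors are compatible exactly when they share a row or a column. By Section 2, this is an instance with $p\le k+J$.

Every cluster lies within a row or a column. The anchors are pairwise incompatible, so $k(F)=k$. Keeping the first $t$ columns gives $k+t$ clusters whose squared sizes sum to
$$Q_t=k^2\sum_{j\le t}m_j^2+k\Big(1+\sum_{j>t}m_j\Big)^2.$$

**Lemma 6** *A clustering of a grid with at most $k+d$ clusters has $\sum_C|C|^2\le\max_{t\le d}Q_t$.*

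**Proof:** Merge every cluster contained in a row with the cluster of that row's anchor. Then merge the remaining clusters that lie in the same column. The sum of squares does not decrease, and there remain column clusters for a set $S$ of at most $d$ columns.

Let $x_{ij}$ vectors of cell $(i,j)$ belong to the column cluster, and put $R=1+\sum_jm_j$. By Cauchy–Schwarz,
$$\sum_C|C|^2\le\sum_{i=1}^k\Big[k\sum_{j\in S}x_{ij}^2+\Big(R-\sum_{j\in S}x_{ij}\Big)^2\Big].$$
Fix $i$ and let $y=R-\sum_{j\in S}x_{ij}$. The bracket equals $\sum_{j\in S}(kx_{ij}^2-2yx_{ij})+2yR-y^2$. By convexity, the $j$th summand is at most $\max(0,km_j^2-2ym_j)$, which is non-decreasing in $m_j$. Hence, for some $t\le d$, the bracket is at most
$$k\sum_{j\le t}m_j^2+2y\Big(R-\sum_{j\le t}m_j\Big)-y^2\le Q_t/k.\qquad\Box$$

**Proof of Theorem 2:** (i) We may assume $d>0$, as $\varphi(0)=0$. If $|\mathcal B|\le k+d$, output $\mathcal B$. Otherwise let the column sizes be $z_j+1$, in non-increasing order. For $0\le t\le d$, let $\mathcal C_t$ keep the first $t$ columns, and put $X=\sum_{j>t}z_j$.

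More than $k$ columns are dropped, so at least $X+k$ vectors are grouped by rows. They form at least $(X+k)X/k$ ordered pairs. The dropped columns contained $\sum_{j>t}z_j^2+X$ ordered pairs. For the profile of $(z_j)$, this gives
$$2\big(\mathrm{in}(\mathcal B)-\mathrm{in}(\mathcal C_t)\big)\le kD(t/k),\qquad 2\,\mathrm{in}(\mathcal B)\ge kV(0).$$
By Lemma 5, the best $\mathcal C_t$ meets the bound.

(ii) Let $w$ be the maximizer found in Lemma 5, and put $\tau=\max(0,b-1+2w)$. Define
$$s(x)=\begin{cases}2(1-w)e^{2(\tau-x)},&0\le x<\tau,\\1,&\tau\le x<b+w,\\0,&x\ge b+w.\end{cases}$$
On $[\tau,b]$ we have $D=U(1-U)$ with $w\le U\le1-w$. On $[0,\tau)$ we have $s=2U$, so $D$ is constant there. Thus $D^*=w(1-w)$, and equality holds in (3) if $\tau=0$ and in (4) if $\tau>0$. In particular, $D^*=(1-\varphi(b))V(0)$.

Take the grid with $J=\lfloor(b+w)k\rfloor$ and $m_j=\lceil k\,s((j-1)/k)\rceil$. As $k\to\infty$, we have $n=O(k^3)$ and, uniformly in $t$,
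$$Q_t=k^5\big(V(0)-D(t/k)+o(1)\big).$$
Keeping all columns shows that $2\,\mathrm{IN}(F)\ge k^5(V(0)-o(1))$. By Lemma 6, every clustering with at most $(1+b)k$ clusters has $2\,\mathrm{in}(\mathcal C)\le k^5(V(0)-D^*+o(1))$. □

**Proof of Theorem 3:** Let $\mathcal B$ be optimal, let $\mathcal A$ have $k(F)$ clusters, and let $s$ be the profile of the column sizes. By (2) and optimality, $D\ge0$ at all multiples of $1/k$, and by concavity $D\geq0$ everywhere. Define $r(U(x))=s(x)$ for $0\le x<|\mathcal B|/k$. Then $r\ge1$ and $\int_0^yr\ge y^2$. Lemma 4 with $w=0$ and $Y=n/k$ gives
$$|\mathcal B|/k=\int_0^Y1/r\le1+\tfrac12\ln(n/k).$$

For the lower bound, fix $k\geq 2$ and define a grid backwards by
$$R_{J+1}=1,\qquad m_j=\lfloor2R_{j+1}/(k-1)\rfloor+1,\qquad R_j=R_{j+1}+m_j.$$
Then $Q_j-Q_{j-1}=km_j((k-1)m_j-2R_{j+1})>0$. By Lemma 6, every optimal solution has at least $k+J$ clusters.

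With $\rho=(k+1)/(k-1)$ we have $\rho R_{j+1}\le R_j\le\rho R_{j+1}+1$. Hence $\rho^J\le n=kR_1\le k^2\rho^J$. It follows that $J\ge\frac{k-1}2\ln(n/k^2)$ and $p\le k+J=O(\log n)$. Take $k>1/\varepsilon$ and let $J$ grow. □

## 5 The relationship between CMV($p$) and OECMV($p$)

For OECMV($p$) the trade-off has a discontinuity at twice the minimum number of clusters.

**Fewer than $2k$ clusters.** Let $q\geq2$, and take positions $x_j,y_j$ for $1\le j\le q$. For each $j$ create the following vectors, with 0 in all unspecified positions:

- $m$ *light* vectors with $N$ at $x_j$;
- $qm^2$ *heavy* vectors with 1 at $x_j$ and $N$ at $y_j$;
- one *anchor* with 1 at $x_j$ and $y_j$.

Give each light and heavy vector a private position, so that $p=2$. All light vectors are mutually compatible. The heavy vectors of index $j$ are compatible with each other, with the light vectors of index $j$, and with anchor $j$. There are no other compatible pairs.

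Grouping all light vectors together, and each anchor with its heavy vectors, uses $q+1$ clusters. The anchors and one light vector are pairwise incompatible, so $k=k(F)=q+1$. Grouping the light and heavy vectors of each index shows that
$$\mathrm{OUT}(F)\le q^2m^2+\binom q2m^2<2q^2m^2.$$

A cluster containing both a light and a heavy vector contains only one index and no anchor. A clustering with at most $2q-1=2k-3$ clusters spends $q$ of them on the anchors. For some $j$ it therefore separates all light vectors of index $j$ from all heavy ones, at a cost of at least $qm^3$. Its ratio exceeds $m/(2q)$, which is unbounded in $m$.

**Exactly $2k$ clusters.** Let $\mathcal A$ have $k$ rows of sizes $r_i$, and let row $i$ meet column $j$ of $\mathcal B$ in $m_{ij}$ vectors. Choose a random vector from each row, independently, and keep the columns of the chosen vectors. The result has at most $2k$ clusters.

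Dropping column $j$ separates $c_j=\sum_{i\ne i'}m_{ij}m_{i'j}$ ordered pairs. Put $o_j=\sum_im_{ij}(r_i-m_{ij})$. These numbers count ordered compatible pairs already separated by $\mathcal B$, so $\sum_jo_j\le2\,\mathrm{out}(\mathcal B)$.

**Lemma 7** *For every column $j$, $\;c_j\cdot\Pr[j\text{ is dropped}]\le o_j/e$.*

**Proof:** We may assume that the column meets at least two rows and contains no whole row. Let $i$ range over the rows it meets, and put $z_i=m_{ij}/(r_i-m_{ij})$. The column is dropped with probability $1/\prod_i(1+z_i)$, and $o_j=\sum_im_{ij}^2/z_i$.

Choose $\lambda>0$ such that the numbers $q_i=z_i/(\lambda+z_i)$ sum to 1. By Cauchy–Schwarz,
$$\Big(\sum_im_{ij}\Big)^2\le\sum_i\frac{m_{ij}^2}{q_i}=\lambda o_j+\sum_im_{ij}^2,$$
so $c_j\le\lambda o_j$. By the weighted arithmetic–geometric mean inequality and $1-q_i\le e^{-q_i}$,
$$\prod_i(1+z_i)=\prod_i\frac{1-q_i+\lambda q_i}{1-q_i}\ge\prod_i(\lambda e)^{q_i}=\lambda e.\qquad\Box$$

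The expected cost is thus at most $(1+1/e)\,\mathrm{out}(\mathcal B)$. The method of conditional expectations, applied row by row, makes the choice deterministic.

**More clusters.** First keep, for each row, a column that meets it in the most vectors. Let $u_i$ vectors of row $i$ remain outside the kept columns, and let $s$ be the profile of the sizes of the other columns. In $\mathcal B$, every vector of row $i$ is separated from at least $u_i$ vectors of its row. Therefore
$$2\,\mathrm{out}(\mathcal B)\ge\sum_iu_i^2\ge kU(0)^2.$$
Let $d\ge k$. By (2) and Lemma 5, keeping the best number $t\le d$ of further columns costs at most $c_0e^{-4d/k}\,\mathrm{out}(\mathcal B)$ more than $\mathcal B$.

For a matching rate of decay, take the grid from Theorem 2(ii) with $b\ge1$, for which $D^*=c_0e^{-4b}U(0)^2$. Keeping all columns separates only pairs within rows, so $2\,\mathrm{OUT}(F)\le k^5(U(0)^2+o(1))$. Every clustering with at most $(1+b)k$ clusters satisfies
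$$2\big(\mathrm{out}(\mathcal C)-\mathrm{OUT}(F)\big)=2\big(\mathrm{IN}(F)-\mathrm{in}(\mathcal C)\big)\ge k^5(D^*-o(1)).$$
We collect these results.

**Theorem 4** *(i) For every $k\ge3$ and every $\rho$ there is an instance with $p=2$ and $k(F)=k$ in which every clustering with at most $2k-3$ clusters has $\mathrm{out}(\mathcal C)>\rho\,\mathrm{OUT}(F)$.*

*(ii) Given a clustering with $k$ clusters and any clustering $\mathcal B$, one can find in polynomial time a clustering with at most $2k$ clusters and $\mathrm{out}(\mathcal C)\le(1+1/e)\,\mathrm{out}(\mathcal B)$. With $2k+d$ clusters, where $d\ge k$, the factor improves to $1+c_0e^{-4d/k}$.*

*(iii) Over all instances, with $p$ unrestricted, the worst-case ratio for OECMV($p$) attainable with at most $a\,k(F)$ clusters is infinite for $1\le a<2$ and is $1+\Theta(e^{-4a})$ for $a\ge2$.*

Since $\mathrm{in}+\mathrm{out}$ is constant, the better of the two clusterings with at most $2k$ clusters from Theorems 2(i) and 4(ii) satisfies both bounds. Applied to optimal $\mathcal A$ and $\mathcal B$, this gives the simultaneous ratios 2, 1.054 and 1.368 stated in the introduction. Applied to approximate solutions, it combines any algorithm for CMV($p$) with any algorithm for the pair objectives, losing only these factors.

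## 6 Concluding remarks and open problems

Under the randomized weak exponential time hypothesis, the logarithmic bound on $p$ in the known algorithms for CMV($p$) and IECMV($p$) has the best possible exponent. Unconditionally, we found the exact worst-case trade-off between CMV($p$) and IECMV($p$), and the threshold at which CMV($p$) and OECMV($p$) can be approximated together. The following questions remain.

1. What can be achieved in polynomial time when $p$ is $\omega(\log n)$ but $(\log n)^{1+o(1)}$?

2. The examples for Theorem 2(ii) use a value of $p$ that grows as $\varepsilon$ decreases. What replaces $\varphi$ when $p$ is fixed?

3. What is the exact ratio for OECMV($p$) with $2k(F)$ clusters? Our bounds place it between 1.053 and $1+1/e$.
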